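# A SHORT PROOF OF THE ITERATION BOUND FOR AI'S OPTIMAL-CENTERING INTERIOR-POINT ALGORITHM, WITH A CORRECTED SAFEGUARD

Claude

*Autonomous unpublished manuscript*

**Abstract**

W. Ai proposed a wide-neighborhood primal-dual algorithm for linear programming whose centering parameter comes from a linear program in two variables, and stated an $O(n\log((x^0)^Ts^0/\varepsilon))$ iteration bound for fixed neighborhood and safeguard parameters. We give a short, self-contained proof of this bound. Ordinary and safeguarded iterations are treated together, by checking one affine inequality at the two ends of an interval. As in the original proof, the centering parameter must not exceed 1. We ensure this by replacing a test "$=0$" in the safeguard by "$\le 0$", and show by an example that without this correction the algorithm can cycle.

*Mathematics subject classification:* 90C05, 90C51.

*Key words:* Linear programming, Primal-dual interior point methods, Wide neighborhoods, Centering parameter.

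## 1. Introduction

Given $A\in R^{m\times n}$, $b\in R^m$ and $c\in R^n$, consider the pair of problems

(LP) $\min c^Tx$, s.t. $Ax=b,\ x\ge0$,

(LD) $\max b^Ty$, s.t. $A^Ty+s=c,\ s\ge0$.

Denote by $F_{++}$ the set of pairs $w=(x,s)>0$ that satisfy these constraints for some $y$. Put $X=diag(x)$, $S=diag(s)$, $e=(1,\dots,1)^T$ and $\mu=\mu(w)=x^Ts/n$. Throughout, $\eta\in(0,1)$ and $\beta:=1-\eta$. The wide neighborhood of Mizuno, Todd and Ye ([4]) is

$$N_\infty^-(\eta)=\{w\in F_{++}:\ Xs\ge\beta\mu e\}.$$

At $w\in F_{++}$, the direction $\Delta w(\gamma)=(\Delta x,\Delta s)$ with centering parameter $\gamma$ is defined by

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad S\Delta x+X\Delta s=\gamma\mu e-Xs.\tag{1.1}$$

Writing $\Delta w^a=\Delta w(0)$ and $\Delta w^c=\Delta w(1)$, we have $\Delta w(\gamma)=\gamma\Delta w^c+(1-\gamma)\Delta w^a$.

Three kinds of rules for $\gamma$ are relevant here.

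(1) Classical long-step methods ([3, 4, 6, 8]) keep $\gamma$ bounded away from 0 and 1, and reduce the duality gap by a factor $1-\Omega(1/n)$ at each iteration.

(2) Ai ([1]) chooses the $\gamma$ that permits the greatest reduction of the gap within the nonnegative orthant, and falls back on a constant $\underline\gamma$ when this value is too small. Nothing in this rule keeps $\gamma$ away from 1, so the analysis of (1) does not apply directly.

(3) Other adaptive rules include the safeguarded Mehrotra-type methods of Salahi, Peng and Terlaky ([5]), and the two-parameter searches of Yang ([7]) and of Karimi, Luo and Tunçel ([2]). These use other directions or neighborhoods.

Our subject is the main theorem on rule (2), Theorem 3.2 of [1]. The only earlier proof we know is the original one. It handles safeguarded iterations by quoting the complexity analysis of (1), namely Theorem 4.20 of [8]. The remaining iterations require three lemmas, two further results of [8] on the products $\Delta x_i\Delta s_i$, and separate estimates for the indices with $x_is_i$ above and below $(1-\eta/2)\mu$.

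The proof below has two short lemmas and quotes no outside result. Lemma 2.1 shows that a step of length $\sqrt{\beta/n}$ with the safeguard parameter preserves nonnegativity. Lemma 3.1 shows that an explicit fraction of a nonnegativity-preserving step stays in the neighborhood. The second lemma applies to both kinds of iteration, so the separate classical analysis, the bounds on $\Delta x_i\Delta s_i$ and the splitting of the indices are all unnecessary.

The calculation in Lemma 2.1 is the standard norm estimate for (1.1) ([4, 6]). From [1] we take the variables $(\sigma,t)$ used below, and the idea of moving part of the way toward a nonnegative point and exploiting its nonnegativity. What we add is the common treatment of all iterations and the reduction to an affine inequality.

One correction to the statement is needed. In [1] the centering parameter is declared to lie in $[0,1]$, and the proof relies on this, but the printed rule can return a value greater than 1. We use the safeguard in that event and leave every other step unchanged.

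Section 2 describes the choice of $\gamma$. Section 3 states the algorithm and proves the bound. Section 4 shows that the bound is false without the correction.

The following elementary identities will be used repeatedly.

**Fact A.** *Let $w\in F_{++}$ and $\hat w=(\hat x,\hat s)=w+\sigma\Delta w^c+t\Delta w^a$, where $\sigma,t\in R$. Then*

$$S\hat x+X\hat s=(2-t)Xs+\sigma(\mu e-Xs),\qquad \mu(\hat w)=(1-t)\mu .$$

The first identity follows from (1.1). The null space of $A$ is orthogonal to the range of $A^T$, so $(\hat x-x)^T(\hat s-s)=0$. Hence $\hat x^T\hat s=s^T\hat x+x^T\hat s-x^Ts=(1-t)n\mu$, which is the second.

## 2. The Optimal Choice of $\gamma$

By Fact A, the greatest reduction of the gap within the orthant is found by solving

$$\max\ t\qquad\text{s.t.}\quad w+\sigma\Delta w^c+t\Delta w^a\ge0,\quad(\sigma,t)\in R^2.\tag{2.1}$$

The pair $(0,0)$ is feasible, and every feasible pair has $t\le1$ because $(1-t)\mu\ge0$. So an optimal solution $(\sigma^*,t^*)$ exists. Explicit formulas for one are given in [1]; any optimal solution will serve here. If $\sigma+t\ne0$, then

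$$\sigma\Delta w^c+t\Delta w^a=(\sigma+t)\,\Delta w\Big(\frac{\sigma}{\sigma+t}\Big).\tag{2.2}$$

Accordingly, we set $\gamma^*=\sigma^*/(\sigma^*+t^*)$ whenever the denominator is nonzero.

**Lemma 2.1.** *Let $w\in N_\infty^-(\eta)$, $0\le\gamma\le2\beta$ and $\rho=\sqrt{\beta/n}$. Then $w+\rho\Delta w(\gamma)\ge0$; that is, $(\gamma\rho,(1-\gamma)\rho)$ is feasible for (2.1).*

*Proof.* Put $z_i=x_is_i$, $u_i=\Delta x_i/x_i$ and $v_i=\Delta s_i/s_i$. Since $z_i\ge\beta\mu$ and $\sum_i z_iu_iv_i=\Delta x^T\Delta s=0$,

$$\beta\mu\sum_i(u_i^2+v_i^2)\le\sum_i z_i(u_i+v_i)^2=\sum_i\frac{(\gamma\mu-z_i)^2}{z_i}\le n\mu\Big(\frac{\gamma^2}{\beta}-2\gamma+1\Big)\le n\mu.\tag{2.3}$$

Thus $\rho|u_i|\le1$ and $\rho|v_i|\le1$ for every $i$. $\square$

## 3. Algorithm and Iteration Bound

**Algorithm 1** ([1], with the safeguard corrected).

*Step 0:* Choose $\varepsilon>0$, parameters $\eta,\underline\gamma\in(0,1)$ with $\underline\gamma\le2(1-\eta)$, and $w^0\in N_\infty^-(\eta)$. Put $k:=0$.

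*Step 1:* Stop if $(x^k)^Ts^k\le\varepsilon$.

*Step 2:* Find an optimal solution $(\sigma^*,t^*)$ of (2.1) at $w=w^k$, and put

$$\gamma^k=\begin{cases}\underline\gamma,&\text{if }\sigma^*+t^*\le0\text{ or }\gamma^*\le\underline\gamma,\\ \gamma^*,&\text{otherwise.}\end{cases}$$

*Step 3:* Let $\bar\theta$ be the supremum of those $\theta\ge0$ for which the segment from $w^k$ to $w^k+\theta\Delta w(\gamma^k)$ lies in $N_\infty^-(\eta)$. Put $w^{k+1}=w^k+\bar\theta\Delta w(\gamma^k)$.

*Step 4:* Increase $k$ by one and go to Step 1.

Lemma 2.1 gives $t^*>0$. Hence $\gamma^k<1$, and $\bar\theta\le1/(1-\gamma^k)$ by Fact A. By continuity, $w^{k+1}$ either belongs to $N_\infty^-(\eta)$ or has zero gap, in which case the algorithm stops. So the iteration is well defined.

The test printed in [1] is $\sigma^*+t^*=0$. The two rules differ only when $\sigma^*+t^*<0$, and the printed rule then returns $\gamma^*=1-t^*/(\sigma^*+t^*)>1$. Consequently, *every run of the printed algorithm whose centering parameters lie in $[0,1]$ is a run of Algorithm 1.*

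**Lemma 3.1.** *Let $w\in N_\infty^-(\eta)$, $\sigma>0$ and $t\ge0$, and suppose that $\hat w=w+\sigma\Delta w^c+t\Delta w^a\ge0$. Then*

$$(1-\delta)w+\delta\hat w\in N_\infty^-(\eta)\qquad\text{for all }\ 0\le\delta\le\eta\min\{\sigma,1/2\}.$$

*Proof.* The point in question is positive and satisfies the equality constraints. By Fact A, its value of $\mu$ is $(1-\delta t)\mu$, and $t\le1$. Fix $i$ and put $r=\mu/(x_is_i)\le1/\beta$. Again by Fact A,

$$0\le\frac{\hat x_i}{x_i}+\frac{\hat s_i}{s_i}=2-t+\sigma(r-1)=:h(r).$$

So $r\in[r_0,1/\beta]$, where $r_0<1$ is the zero of the increasing affine function $h$.

We must show that $((1-\delta)x_i+\delta\hat x_i)((1-\delta)s_i+\delta\hat s_i)\ge\beta(1-\delta t)\mu$. After dropping the term $\delta^2\hat x_i\hat s_i\ge0$ and dividing by $x_is_i$, it suffices to prove

$$(1-\delta)^2+\delta(1-\delta)h(r)\ \ge\ \beta(1-\delta t)\,r.\tag{3.1}$$

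Both sides are affine in $r$, so only the two endpoints need checking.

At $r=r_0$, the left side is $(1-\delta)^2\ge1-2\delta\ge\beta$, and the right side is at most $\beta$.

At $r=1/\beta$, the right side is $1-\delta t$. Since $1-\delta\ge\beta$ and $\delta\le\eta\sigma$, the left side is

$$1-\delta^2-\delta(1-\delta)t+\delta\,\frac{1-\delta}{\beta}\,\eta\sigma\ \ge\ 1-\delta t+\delta(\eta\sigma-\delta)\ \ge\ 1-\delta t.\qquad\square$$

**Theorem 3.2.** *Let $\eta,\underline\gamma\in(0,1)$ satisfy $\underline\gamma\le2(1-\eta)$, and put $\kappa=\frac12\eta(1-\eta)\underline\gamma(1-\underline\gamma)$. Every iteration of Algorithm 1 satisfies*

$$\mu(w^{k+1})\le(1-\kappa/n)\,\mu(w^k).$$

*Hence, for $0<\varepsilon<(x^0)^Ts^0$, Algorithm 1 stops after at most $\lceil(n/\kappa)\log((x^0)^Ts^0/\varepsilon)\rceil$ iterations. For constant $\eta$ and $\underline\gamma$ this is $O(n\log((x^0)^Ts^0/\varepsilon))$.*

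*Proof.* By Lemma 2.1, the pair $(\underline\sigma,\underline t):=(\underline\gamma\rho,(1-\underline\gamma)\rho)$ is feasible for (2.1) at $w^k$. Let $(\sigma,t)$ be this pair if $\gamma^k=\underline\gamma$, and $(\sigma^*,t^*)$ otherwise. Either way, $(\sigma,t)$ is feasible, $\sigma+t>0$, $t\ge\underline t$ and $\gamma^k=\sigma/(\sigma+t)$. Since $\underline\gamma\le\gamma^k<1$, we also have

$$\sigma=\frac{\gamma^k}{1-\gamma^k}\,t\ \ge\ \frac{\underline\gamma}{1-\underline\gamma}\,\underline t=\underline\sigma .$$

As $\underline\sigma<1$, Lemma 3.1 applies to all fractions up to $\delta=\eta\underline\sigma/2$. By (2.2), this gives $\bar\theta\ge\delta(\sigma+t)$. Therefore, by Fact A,

$$\frac{\mu(w^{k+1})}{\mu(w^k)}=1-\bar\theta(1-\gamma^k)\le1-\delta t\le1-\tfrac12\eta\,\underline\sigma\,\underline t=1-\frac{\kappa}{n}.$$

The iteration count follows from $1-\kappa/n\le\exp(-\kappa/n)$. $\square$

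**Remark 3.3.** The assumption $\underline\gamma\le2(1-\eta)$ can be dropped. It enters only through the last inequality of (2.3). For every $\gamma\in[0,1]$,

$$\gamma^2/\beta-2\gamma+1=(1-\gamma)^2+\gamma^2\eta/\beta\le1/\beta,$$

so Lemma 2.1 holds for all such $\gamma$ with $\rho=\beta/\sqrt n$. Theorem 3.2 then holds for all $\eta,\underline\gamma\in(0,1)$, with $\beta\kappa$ in place of $\kappa$.

## 4. A Computational Example

This section is not needed for the proof. It shows, in exact arithmetic, that the algorithm with the printed test $\sigma^*+t^*=0$ need not terminate.

Take $\eta=1/4$, $\underline\gamma=1/2$ and the problem

$$\min\ x_1\qquad\text{s.t.}\quad x_1-x_2=-1,\quad x\ge0 .$$

Its dual slacks are $s=(1-y,y)$, and the gap of a feasible pair is $x_1+s_2$. Consider the line $p(\lambda)=p(0)+\lambda d$ given by

$$x=(2\lambda,\ 1+2\lambda),\qquad s=(1-2\lambda/7,\ 2\lambda/7).$$

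The point $p(0)$ is the only optimal pair. Along the line,

$$\mu=\frac{8\lambda}{7},\qquad Xs=\mu\Big(\frac{7-2\lambda}{4},\ \frac{1+2\lambda}{4}\Big),$$

so $p(\lambda)\in N_\infty^-(1/4)$ exactly when $1\le\lambda\le2$.

At $w=p(\lambda)$ with $\lambda\in\{1,2\}$, the displacement $(\Delta x,\Delta s)=-\lambda d$ leads to $p(0)$ and satisfies the first two equations of (1.1). It also satisfies

$$S\Delta x+X\Delta s=\sigma^*(\mu e-Xs)-Xs$$

for the value $\sigma^*$ in Table 1. Thus $-\lambda d=\sigma^*\Delta w^c+\Delta w^a$, and $(\sigma^*,1)$ solves (2.1). It is the only solution, because the optimal pair is unique and $\Delta w^c\ne0$. The direction $\Delta w(\gamma^*)$ is then given by (2.2).

Table 1: Two iterations with the printed safeguard

| $w$ | $Xs$ | $S\Delta x+X\Delta s$ | $(\sigma^*,t^*)$ | $\gamma^*$ | $\Delta w(\gamma^*)$ | $\bar\theta$ | Next iterate |
|---|---|---|---|---|---|---|---|
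| $p(1)$ | $(10,6)/7$ | $(-6,-10)/7$ | $(-2,1)$ | $2$ | $d$ | $1$ | $p(2)$ |
| $p(2)$ | $(12,20)/7$ | $(4,-36)/7$ | $(4,1)$ | $4/5$ | $-2d/5$ | $5/2$ | $p(1)$ |

At both points $\sigma^*+t^*\ne0$ and $\gamma^*>\underline\gamma$, so the printed rule accepts $\gamma^*$. The iterates alternate between $p(1)$ and $p(2)$, and the algorithm never stops if $\varepsilon<16/7$.

The step of [1] that fails at $p(1)$ is the inequality $\sigma^*\ge\underline\gamma t^*$, in relation (a1) of the proof of its Lemma 3.1, which presupposes $\gamma^*<1$. Algorithm 1 uses $\underline\gamma$ at this point, and terminates by Theorem 3.2.
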